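\documentclass[10pt,twoside]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}{Problem}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\expe}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}

\title{\textbf{Pooling Private Data over Networks without a Curator}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a social network, users may reveal much to nearby nodes while demanding differential privacy against every coalition of distant ones. Such a network can estimate averages, but many inference problems require that several records be examined together. We determine, up to a logarithmic factor, how many records a network can use jointly. The answer is the core number $k$ of the graph that joins two users when they trust a common node. We prove that no protocol, whatever its communication, solves a problem for which $8k$ raw records reveal neither the answer nor a useful statistical query. Conversely, every network can solve problems that require about $k/\ln N$ records at once, where $N$ is the number of users. This holds even when no node, and no committee running secure computation, may see more than two records. We also determine the logarithm of the number of candidates among which a network can select the best one, up to constant factors and a doubling of distances, for every distance-dependent privacy profile. Two examples illustrate the results: a proximity network, and two communities connected through mutual friends.
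\end{abstract}

\section{Introduction}
Trust in a social network fades with distance. Koufogiannis and Pappas \cite{kp} modeled this with a decreasing function $\epsilon(\cdot)$: a group $A$ of nodes may learn about the record of user $i$ only what $\max_{j\in A}\epsilon(d_{ij})$-differential privacy \cite{dmns} allows. They showed how a single record can be shared under this rule, and they left the estimation of global quantities as future work. The release of one quantity at several privacy levels is also studied in \cite{khp}, \cite{arnp}. This paper asks what the network as a whole can learn under the rule.

The two extreme cases are well understood and far apart. A trusted curator selects the best of $D$ candidates from $O(\ln D)$ records \cite{mt}. When nobody is trusted, the users can essentially only answer statistical queries, that is, estimate averages of functions of one record \cite{kearns}, \cite{klnrs}. Selection then needs at least of order $D$ users \cite{ullman}, \cite{dr}. A network lies between these cases, and it is not clear where. Each user trusts few nodes, but the trusted neighborhoods overlap, and secret messages can travel through the overlaps for any number of rounds. It is conceivable that a large, well-connected network behaves like one large curator.

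We show that overlaps help, and we find how much. Join two users when their trusted neighborhoods intersect. Let $k$ be the \emph{core number} \cite{seidman} of this graph, the largest minimum degree of a subgraph. Our results are as follows.
\begin{enumerate}
\item A converse for all interactive protocols (Theorem~\ref{thm:converse}). To rule out a problem, it suffices to analyze someone who sees $8k$ raw records and then asks one statistical query.
\item A protocol in which the records of a user's friends of friends decide, without being published, which question she answers (Theorem~\ref{thm:protocol}). Together with the converse, it shows that the number of coefficients of a curve that a network can privately fit is $k$, up to a logarithmic factor (Theorem~\ref{thm:curve}).
\item A characterization of selection for every privacy profile, up to a doubling of distances (Theorem~\ref{thm:selection}). Unless the number of users is polynomial in $D$, some trusted ball, with its radius doubled, must hold $\Omega(\ln D)$ records.
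\end{enumerate}

Differential privacy against coalitions in a protocol goes back to \cite{bno}, and its two-party limits were studied in \cite{mmprtv}. Pairwise privacy levels arise in gossip algorithms \cite{cebm}. The closest earlier work is that of Ghazi, Kumar, Manurangsi and Wang \cite{gkmw} on trust graphs, which is the case where $\epsilon$ is infinite for friends and constant otherwise. They give upper and lower bounds for sums and obtain learning algorithms from statistical queries. Their lower bound keeps a set of users with disjoint neighborhoods and fixes the records of all others. In our problems all records are informative, so the overlaps have to be analyzed. Exponential lower bounds for selection and learning are known in the local model and in the shuffle and pan-private models \cite{klnrs}, \cite{cu}, where users have no secret channels to one another. Feldman and Ghazi \cite{fg} used problems over finite fields to show that queries on more records at once are strictly stronger, and we use curve fitting in the same spirit. To our knowledge, neither a converse for overlapping neighborhoods nor a protocol of the kind given here was known.

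Section~\ref{sec:form} gives the model and the problems. Section~\ref{sec:results} states the results and describes the protocol. Section~\ref{sec:examples} presents the examples, and the Appendix contains the proofs.

\section{Problem Formulation}\label{sec:form}
\subsection{System Model}
A network is a finite set $\cV$ of nodes with a metric $d_{ij}$, such as the shortest path or the resistance distance. A subset $\cN\subseteq\cV$ of $N\ge1$ nodes, the \emph{users}, hold private records $u_i$ in finite sets $\cU_i$. There is also an analyst, who holds no record and is at distance $\infty$ from all nodes.

Each party has an independent random tape, and any two parties have a secure channel. A protocol has a finite number $T$ of steps. In each step a prescribed party sends a message, possibly empty, to another prescribed party. The message lies in a countable set and is a function of the sender's record, tape and earlier received messages. At the end, the analyst computes an answer. Parties follow the protocol and have unlimited computing power. None of our bounds depends on $T$ or on the message lengths.

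\subsection{Differential Privacy}
A \emph{privacy profile} is a non-increasing function $\epsilon:(0,\infty]\to(0,\infty]$ with $\epsilon(\infty)<\infty$. The view of a coalition consists of the records, tapes and messages of its members. The following is the coalition requirement of \cite{kp}, imposed on entire views.

\begin{definition}
A protocol is \emph{private} if, for every user $i$, every coalition $A\not\ni i$, every two record vectors $u,u'$ that differ only at $i$, and every event $E$ in the view of $A$,
\[
\prob_u(E)\le \exp\Big(\max_{j\in A}\epsilon(d_{ij})\Big)\,\prob_{u'}(E).
\]
An infinite level imposes no constraint.
\end{definition}

For $r\in(0,\infty]$, let $B_i(r)=\{j\in\cV:d_{ij}<r\}$. The joint view of all parties outside $B_i(r)$ is $\epsilon(r)$-differentially private in $u_i$.

\begin{definition}
The \emph{overlap graph} $H_r$ has vertex set $\cN$, and distinct users $i,j$ are adjacent if $B_i(r)\cap B_j(r)\neq\emptyset$. We write $k$, $\Delta$ and $\chi$ for its core number, maximum degree and chromatic number.
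\end{definition}

Let $m(r)=\max_{p\in\cV}|B_p(r)\cap\cN|$. The users in one ball form a clique of $H_r$, and adjacent users are at distance less than $2r$. Therefore
\begin{equation}\label{eq:params}
m(r)-1\le k\le\Delta<m(2r).
\end{equation}

\subsection{Local Curators}
Suppose that users fully trust their balls. Then one node can act as a curator for $m(r)$ records. Secure computation extends this to any clique of $H_r$. Indeed, all finite functions can be computed securely against a family of passive coalitions exactly when no two of the coalitions cover all parties \cite{hm}. For complements of balls, this says that the balls intersect pairwise. Thus general-purpose secure computation stops at cliques, which can be much smaller than $k$.

\subsection{Inference over a Network}
\begin{problem}[Inference]\label{pr:inference}
A hidden state $s$ is drawn from a known distribution on a finite set $\cS$. Given $s$, the records are independent, with $u_i\sim P_i^s$. Each $s$ specifies a set of acceptable answers. Design a private protocol that maximizes the probability of an acceptable answer.
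\end{problem}

\begin{problem}[Selection]\label{pr:selection}
The records are independent samples from an unknown distribution on $\{-1,1\}^D$. Design a private protocol that, for every such distribution, returns with probability at least $2/3$ a coordinate whose mean is within $1/4$ of the largest mean.
\end{problem}

In both problems, privacy is required for all record vectors, including those that do not fit the statistical model.

\section{Main Results}\label{sec:results}
\subsection{A Converse for Interactive Protocols}
Fix $r$ with $\epsilon=\epsilon(r)<\infty$, and fix any reference distributions $Q_i$ with full support on $\cU_i$. A \emph{probe} for user $i$ is a function $h:\cU_i\to[0,e^\epsilon]$ with $\expe_{Q_i}h=1$; it is a normalized statistical query.

Consider an observer who sees the raw records of a fixed set of at most $n$ users, and who may randomize. Let $g_n$ be the largest probability with which such an observer gives an acceptable answer. Let $p_n(\tau)$ be the largest probability with which she produces a probe $h$, for a fixed user $i$ outside that set, such that $|\expe_{P_i^s}h-1|>\tau$. Neither quantity involves the network.

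\begin{theorem}\label{thm:converse}
Every private protocol for Problem~\ref{pr:inference} succeeds with probability at most
\begin{equation}\label{eq:core}
e^2N^{8k}\Big[g_{8k}+2e^{3\epsilon}N^3\,p_{8k}\big(\tfrac1{2N}\big)\Big].
\end{equation}
If $P_i^s\le\beta Q_i$ for all $i$ and $s$, then for every $\tau>0$ the success probability is also at most
\begin{equation}\label{eq:degree}
\beta^{\Delta}\big[g_0+N\tau+Np_0(\tau)\big].
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:converse}. The messages that cross the boundary of $B_i(r)$ define a probe for user $i$. We track the event that \emph{some} user's probe is sensitive to $s$, while the records are replaced by reference samples. Replacing $u_j$ can destroy this event only if every sensitive probe belongs to a neighbor of $j$. For a given outcome, this is true of few $j$.

For example, let each record be $(z,(-1)^{s\cdot z})$, with $s$ and $z$ uniform in $\{0,1\}^n$, and let the task be to find $s$. For uniform $Q_i$ we have $\beta=2$ and $g_0=2^{-n}$, and Parseval's identity gives $p_0(\tau)\le e^\epsilon2^{-n}/\tau^2$. With $\tau=2^{-\Delta}/(3N)$, success probability $2/3$ requires
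\[
2^n\le30\,e^\epsilon N^3\,8^\Delta .
\]
A curator needs only $O(n)$ records at a constant privacy level \cite{klnrs}. A network with $\Delta+\epsilon=o(n)$ needs exponentially many, however well it is connected.

\subsection{A Protocol that Pools the Core}\label{sec:protocol}
Suppose that each state $s$ specifies sets $\cU_i^s\subseteq\cU_i$ of \emph{consistent} records. Call user $i$ \emph{ambiguous} for $s\ne s'$ if $\cU_i^s\cap\cU_i^{s'}\neq\emptyset$.

\begin{theorem}\label{thm:protocol}
Assume that every pair of distinct states has at most $k/12$ ambiguous users, and that
\[
k\ge32\ln\big(20N|\cS|^2\big).
\]
Assume that $\epsilon(\infty)\ge4$ and that $\epsilon(d)\ge\ln(21\max_i|\cU_i|)$ for $d<r$. Then there is a private protocol that returns $s$ with probability at least $0.9$ whenever all records are consistent with $s$.
\end{theorem}

Let $C\subseteq\cN$ induce a subgraph of $H_r$ of minimum degree $k$. Call $Z\subseteq C$ \emph{admissible} if, for every $i\in C$, it contains at least two thirds of the neighbors of $i$ in $C$. The protocol uses public maps $c_i:\cS\to\{1,\dots,8\}$, chosen in Appendix~\ref{app:protocol}, and a cyclic group $\mathbb G$ of order at least $20\cdot2^N|\cS|$.

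\emph{Step 1 (tokens).} Each $i\in C$ draws a token. It is her own record with probability $4/5$, a uniform element of $\cU_i$ with probability $1/25$, and a uniform color in $\{1,\dots,8\}$ with probability $4/25$. A record token \emph{accepts} the states with which it is consistent. A color token accepts the states that $c_i$ maps to that color. She sends the token to all nodes of $B_i(r)$.

\emph{Step 2 (objections).} For each state $s$ and admissible $Z$, each node $p$ forms $\xi_p\in\mathbb G$. The node \emph{objects} if it holds a token of a user in $Z$ that does not accept $s$. If it objects, $\xi_p$ is a fresh uniform element. Otherwise $\xi_p=0$.

\emph{Step 3 (masked sums).} For each test $(s,Z)$, every two nodes share a fresh uniform mask in $\mathbb G$, which one adds to its value and the other subtracts. All nodes send their masked values to the analyst. She returns the state of the first test whose values sum to zero, if there is one.

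Pairwise masks are classical \cite{chaum}, and computing a conjunction from zero or random summands is a known device; see \cite{hikr}. On its own, this device would show each user's verdict on every state to the coalition outside her ball. Here the objections caused by her neighbors' tokens cover her verdict. We prove that they do so for all states but one, whatever the records and tokens are. The protocol takes a constant number of rounds, but its messages are exponentially long.

Theorems~\ref{thm:converse} and~\ref{thm:protocol} meet on the following problem. Let $q$ be a prime. Assign the users disjoint regions $\Omega_i\subset\mathbb F_q$ of size $\lfloor q/N\rfloor$, and let $\cU_i=\Omega_i\times\mathbb F_q$. The state is a uniformly random polynomial $s$ of degree less than $\ell$. User $i$ holds $(z,s(z))$ for a uniform $z\in\Omega_i$, and the task is to return $s$. Any $\ell$ records determine $s$.

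\begin{theorem}\label{thm:curve}
Let $q\ge256\,e^{3\epsilon(r)}N^5$. On every network:
\begin{itemize}
\item If $\ell\ge24(k+1)$, then every private protocol succeeds with probability less than $0.1$.
\item If $\ell\le k/(96\ln q)$, $\epsilon(\infty)\ge4$, and $\epsilon(d)\ge3\ln q$ for $d<r$, then some private protocol succeeds with probability at least $0.9$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:curve}. For bounded $\epsilon(r)$ we can take $q=O(N^5)$, so the two thresholds differ by a factor $O(\ln N)$.

\subsection{Selection}
Let $D^*$ be the largest $D$ for which Problem~\ref{pr:selection} is solvable. Let $\mathcal R$ consist of $\infty$ and the positive distances between nodes. For $\lambda\in\{1,2\}$, define
\[
\kappa_\lambda=\min_{r\in\mathcal R}\big\{m(\lambda r)+\ln(1+\epsilon(r))\big\}.
\]

\begin{theorem}\label{thm:selection}
There are constants $a,b>0$, depending only on $\epsilon(\infty)$, such that for every network and privacy profile,
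\begin{equation}\label{eq:sel}
a(\kappa_1+\ln N)-b\le\ln D^*\le b(\kappa_2+\ln N).
\end{equation}
Moreover, for every $r$,
\begin{align}
D^*&\le14\,(1+\epsilon(r))\,N^3\,(3/2)^{3\Delta},\label{eq:seldeg}\\
D^*&\le2\big(2048\,e^{\epsilon(r)}N^3\big)^{\chi}.\label{eq:selchi}
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:selection}. Each radius is a bottleneck, whose size is the number of records in a ball plus the logarithm of the privacy level outside it. The tightest bottleneck determines $\ln D^*$. We have not optimized the power of $N$; when nobody is trusted, it is known to be one \cite{ullman}, \cite{dr}.

\section{Illustrative Examples}\label{sec:examples}
\subsection{A Proximity Network}
Place the nodes in the plane, with the Euclidean distance. A disc of radius $2r$ contains at most $25$ points that are pairwise at least $r$ apart. Hence $m(2r)\le25\,m(r)$, and for large $N$,
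\[
\ln D^*=\Theta(\kappa_1+\ln N)
\]
for every placement and profile. By \eqref{eq:params}, also $k+1=\Theta(m(r))$. In such a network, unlimited interaction improves the number of records used jointly by only a constant factor over the best single node.

\subsection{Two Communities with Mutual Friends}
Take two communities of $N/2$ users. Each pair of users from different communities has its own mutual friend, who holds no record, and there are no other friendships. Use the shortest path distance and $r=2$. Then $H_2$ is complete bipartite, so $k=N/2$, while $\chi=2$ and no clique has more than two users.

Choose $q=O(N^5)$ as in Theorem~\ref{thm:curve}, with $\epsilon(1)=3\ln q$ and $\epsilon(d)=4$ for $d\ge2$. The network privately fits curves with $\Omega(N/\ln N)$ coefficients. By the first part of the same theorem, disjoint curators with two records each fit only $O(1)$ coefficients. On the other hand, \eqref{eq:selchi} gives $D^*=O(N^6)$. A large core therefore does not make the network a general-purpose curator.

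A gap remains when every node holds a record. In a $\delta$-regular graph of girth at least seven, the largest clique of $H_2$ has $\delta+1$ users, whereas $k=\delta^2$.

\section{Conclusions}
We studied inference over a network in which privacy depends on distance and holds against all coalitions. The number of records that can be used jointly is the core number of the overlap graph, up to a logarithmic factor. It can far exceed the size of any real or emulated curator. For selection, a single ball is optimal on the logarithmic scale, up to a doubling of its radius and an additive $O(\ln N)$.

Several questions remain. Our protocol uses exponential communication and needs $\epsilon(\infty)\ge4$. Our converses assume pure differential privacy. Finally, when balls are fully trusted and $\epsilon$ is constant outside them, our results and \cite{hm} place $\ln D^*$ between the clique number of $H_r$ and $\chi\ln N$, up to constants. We have not determined it when these two are far apart.

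\appendix
Throughout, $r$ is fixed, $B_i=B_i(r)$, $\epsilon=\epsilon(r)$, and adjacency refers to $H_r$.

\subsection{Proof of Theorem~\ref{thm:converse}}\label{app:converse}
We first associate a probe with each user. We then prove \eqref{eq:degree} by changing all records gradually. Finally, we prove \eqref{eq:core} by changing them one at a time.

Let $M^i_t$ be the list of messages exchanged between $B_i$ and the other parties in the first $t$ steps. Let $\cF^i_t$ be generated by $M^i_t$, the tapes outside $B_i$, and all records other than $u_i$. Put $\cF^i=\cF^i_T$. A random variable is \emph{local to $i$} if it is a function of $M^i_T$ and the records in $B_i\setminus\{i\}$. We use the following fact repeatedly.

\smallskip\noindent$(*)$ \emph{A variable local to $i$ is $\cF^j$-measurable if $j=i$ or if $j$ is not adjacent to $i$. The analyst's answer is $\cF^j$-measurable for all $j$.}\smallskip

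Indeed, $\cF^j$ determines the views of all parties outside $B_j$. These include the analyst and, if $B_i\cap B_j=\emptyset$, all nodes of $B_i$.

\begin{lemma}\label{lem:cut}
Let $Q_i$ have full support. There are random probes $h^i_t$, with values in $[e^{-\epsilon},e^\epsilon]$ and with $h^i_0=1$, that are functions of $M^i_t$ and the records in $B_i\setminus\{i\}$ and have the following property. Give the other records any product distribution, and let $\prob^+$ and $\prob^-$ be the laws of the execution when $u_i\sim P_i$ and $u_i\sim Q_i$, for any $P_i$. Then
\[
L^i_t=\sum_{x\in\cU_i}P_i(x)\,h^i_t(x)
\]
is the density of $\prob^+$ with respect to $\prob^-$ on $\cF^i_t$.
\end{lemma}

\begin{proof}
The event $M^i_t=\mu$ is the intersection of two events. The first says that the parties in $B_i$ send their messages of $\mu$ when they receive the other messages of $\mu$. The second says the same of the parties outside. Each depends only on the records and tapes of its own side.

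Let $\pi(\mu|x)$ be the probability of the first event over the inside tapes when $u_i=x$. It also depends on the records in $B_i\setminus\{i\}$. Given all records and the outside tapes, the probability of $\mu$ is $\pi(\mu|u_i)$ times the indicator of the second event. So the density has the stated form with
\[
h^i_t(x)=\frac{\pi(M^i_t|x)}{\sum_{y}Q_i(y)\,\pi(M^i_t|y)}.
\]
If $\mu$ can occur, the second event has positive probability, and this probability does not depend on $u_i$. Privacy against the complement of $B_i$ then gives $\pi(\mu|x)\le e^\epsilon\pi(\mu|y)$ for all $x,y$.
\end{proof}

For a fixed state $s$, take $P_i=P_i^s$ and write $L^i=L^i_T$. Let $W$ be the event that the answer is acceptable for $s$.

\begin{proof}[Proof of \eqref{eq:degree}]
Fix $s$. For $\theta\in[0,1]$, let $\prob_\theta$ be the law with independent records $u_i\sim(1-\theta)Q_i+\theta P_i$. Define
\[
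\Gamma=\{i:|L^i-1|>\tau\},\qquad E=W\cup\{\Gamma\ne\emptyset\},
\]
and $f(\theta)=\prob_\theta(E)$. As in Russo's formula \cite{russo},
\[
f'(\theta)=\sum_i\big(\prob^{i,+}_\theta(E)-\prob^{i,-}_\theta(E)\big),
\]
where the superscripts replace the law of $u_i$ by $P_i$ or by $Q_i$.

Let $E_i\subseteq E$ be the event that $W$ occurs, or that $\Gamma$ contains $i$ or a non-neighbor of $i$. By $(*)$, $E_i\in\cF^i$. On its complement $|L^i-1|\le\tau$. Applying Lemma~\ref{lem:cut} to the complement gives
\[
\prob^{i,+}_\theta(E_i)-\prob^{i,-}_\theta(E_i)\le\tau .
\]
Put $\rho(\theta)=(\beta-1)/(1+\theta(\beta-1))$. The assumption $P_i\le\beta Q_i$ gives $P_i-Q_i\le\rho(\theta)\,((1-\theta)Q_i+\theta P_i)$. Hence
\[
\prob^{i,+}_\theta(E\setminus E_i)-\prob^{i,-}_\theta(E\setminus E_i)\le\rho(\theta)\,\prob_\theta(E\setminus E_i).
\]
On $E\setminus E_i$, the set $\Gamma$ is nonempty and $i$ is adjacent to all its members. So each outcome lies in at most $\Delta$ of these events, and
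\[
f'(\theta)\le N\tau+\Delta\,\rho(\theta)f(\theta).
\]
Since $\int_0^1\rho=\ln\beta$, Gr\"onwall's inequality yields
\[
\prob_1(W)\le f(1)\le\beta^\Delta\big(f(0)+N\tau\big).
\]
Under $\prob_0$, the execution and the probes $h^i_T$ do not depend on $s$. Thus the average of $f(0)$ over $s$ is at most $g_0+Np_0(\tau)$.
\end{proof}

For \eqref{eq:core}, an additive error $\tau$ would be multiplied by $N^{8k}$. The next lemma makes the error multiplicative. For the analysis only, attach to each user an independent uniform variable $\omega_i\in[0,1]$.

\begin{lemma}\label{lem:alarm}
Fix $s$, $i$ and $\tau\in(0,1]$. There is a variable $\phi_i\in[0,1]$, local to $i$, such that the event $\Phi_i=\{\omega_i\le\phi_i\}$ has the following properties. For every product law of the other records and every $E\in\cF^i$,
\begin{align}
\prob^+(E)&\le(1+\tau)^2\,\prob^-(E\cup\Phi_i),\label{eq:al1}\\
\prob^-(\Phi_i)&\le2e^{3\epsilon}\tau^{-2}\,\prob^-(L^i>1+\tau/2).\label{eq:al2}
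\end{align}
\end{lemma}

\begin{proof}
We omit the index $i$. Let $\sigma$ be the first $t$ with $L_t>1+\tau$, or $\infty$ if there is none. Define
\[
j_t=\prob^+(\sigma=t\,|\,\cF_{t-1}),\qquad J=\sum_{t=1}^Tj_t .
\]
Then $j_t=0$ unless $\sigma\ge t$ and step $t$ sends a message out of $B_i$. In that case, the conditional probability under $\prob^+$ that $M_t=\mu$, for $\mu$ extending $M_{t-1}$, is
\[
\frac{\sum_xP_i(x)\,\pi(\mu|x)}{\sum_xP_i(x)\,\pi(M_{t-1}|x)}.
\]
So $j_t$ is local to $i$ and does not depend on the law of the other records. Set $\phi=J$ if $J\le\tau$, and $\phi=1$ otherwise.

Let $\nu$ be the first $t$ with $j_1+\dots+j_t>\tau$, or $\infty$. Put $J'=\sum_{t<\nu}j_t\le\tau$. The events $\{\nu=t\}$ and $\{t<\nu\}$ lie in $\cF_{t-1}$, and $L_{t-1}\le1+\tau$ whenever $j_t>0$. Therefore
\begin{align*}
\prob^+(\nu<\infty)&\le(1+\tau)\,\prob^-(\nu<\infty),\\
\prob^+(\sigma<\nu)&=\sum_t\expe^+[j_t\ind_{t<\nu}]\le(1+\tau)\,\expe^-J',\\
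\prob^+(E,\ \sigma=\nu=\infty)&\le(1+\tau)\,\prob^-(E,\ \nu=\infty).
\end{align*}
The three events on the left cover $E$. With $F=E\cup\{\nu<\infty\}$, we obtain
\[
\prob^+(E)\le(1+\tau)\,\expe^-[\ind_F+J'].
\]
On $F$, the integrand is at most $1+\tau$, and $\prob^-(E\cup\Phi\,|\,\cF)=1$. Off $F$, the integrand equals $J=\prob^-(E\cup\Phi\,|\,\cF)$. This proves \eqref{eq:al1}.

For \eqref{eq:al2}, note that $\phi\le J/\tau$ and
\[
\expe^-J=\sum_t\expe^-\Big[\frac{L_t}{L_{t-1}}\ind_{\sigma=t}\Big]\le e^{2\epsilon}\,\prob^-(\sigma<\infty).
\]
Under $\prob^-$, the process $L_t$ is a martingale bounded by $e^\epsilon$. On $\{\sigma<\infty\}$ we thus have
\[
1+\tau<L_\sigma\le1+\tfrac\tau2+e^\epsilon\,\prob^-(L_T>1+\tfrac\tau2\,|\,\cF_\sigma).
\]
So $\prob^-(\sigma<\infty)\le(2e^\epsilon/\tau)\,\prob^-(L_T>1+\tau/2)$, and \eqref{eq:al2} follows.
\end{proof}

\begin{proof}[Proof of \eqref{eq:core}]
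If $N\le8k$, the success probability is at most $g_{8k}$. Assume that $N>8k$, and take $\tau=1/N$. For $U\subseteq\cN$, let $\prob_U$ be the law in which $s$ is random, users in $U$ draw from $P_i^s$, and the others draw from $Q_i$. Define
\[
f(U)=\prob_U\Big(W\cup\bigcup_{j\in\cN\setminus U}\Phi_j\Big).
\]
The success probability is $f(\cN)$. We remove users from $U$ one at a time, maintaining that every removed user has at most $4k$ neighbors in $U$.

Suppose that $|U|=n>8k$. Every subgraph of $H_r$ has a vertex of degree at most $k$, so $U$ spans at most $kn$ edges. Hence the set $U'$ of users in $U$ with at most $4k$ neighbors in $U$ has size at least $n/2$. For $i\in U'$, let $E_i$ be the union of $W$ and the events $\Phi_j$ of the removed non-neighbors $j$ of $i$.

An outcome in $W$ lies in every $E_i$. An outcome in $\Phi_j$, for a removed $j$, lies in all but at most $4k$ of them. By averaging, some $i\in U'$ satisfies
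\[
\prob_U(E_i)\ge(1-8k/n)\,f(U).
\]
Given $s$ and $(\omega_j)_{j\ne i}$, the event $E_i$ lies in $\cF^i$ by $(*)$. So \eqref{eq:al1} gives
\[
\prob_U(E_i)\le(1+\tau)^2\,\prob_{U\setminus\{i\}}(E_i\cup\Phi_i)\le(1+\tau)^2f(U\setminus\{i\}).
\]
Remove $i$, and repeat until $|U|=8k$. Since $\prod_{n=8k+1}^N(1-8k/n)=\binom N{8k}^{-1}$ and $(1+\tau)^{2N}\le e^2$,
\[
f(\cN)\le e^2N^{8k}\Big[\prob_U(W)+\sum_{j\notin U}\prob_U(\Phi_j)\Big].
\]
The final set $U$ does not depend on $s$. An observer who sees its records can simulate the execution under $\prob_U$, including the answer and the probes $h^j_T$. Thus $\prob_U(W)\le g_{8k}$. By \eqref{eq:al2}, $\prob_U(\Phi_j)\le2e^{3\epsilon}N^2p_{8k}(\frac1{2N})$ for each $j\notin U$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:protocol}}\label{app:protocol}
In this proof, neighbors are taken within $C$. User $i\in C$ has $n_i\ge k$ of them.

\begin{proof}[Choice of the colors]
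Choose all values $c_j(s)$ independently and uniformly. Fix $i$ and $s\ne s'$. By Hoeffding's inequality, the probability that $c_j(s)=c_j(s')$ for at least $n_i/4$ neighbors $j$ of $i$ is at most $e^{-k/32}$. Since $N|\cS|^2e^{-k/32}<1$, we can fix maps for which this never happens.

A color token of $j$ accepts both $s$ and $s'$ only if $c_j(s)=c_j(s')$. A record token does so only if $j$ is ambiguous. So fewer than $n_i/4+k/12\le n_i/3$ neighbors of $i$ accept both. This gives the following property.

\smallskip\noindent$(**)$ \emph{For any tokens and any $i\in C$, at most one state is accepted by two thirds or more of the neighbors of $i$.}
\end{proof}

\begin{proof}[Proof of privacy]
Records outside $C$ are not used, so let $i\in C$. The execution depends on $u_i$ only through her token. The probability of any token changes with $u_i$ by a factor of at most $1+20|\cU_i|$. This meets the requirement for every coalition that contains a node of $B_i$.

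It remains to show that the view of all parties outside $B_i$ is $4$-differentially private. Condition on the tokens of all other users and on the remaining tapes outside $B_i$. Condition also on the masks of all pairs that are not contained in $B_i$. The law of these does not depend on $u_i$. They determine the view, except for the masked values sent by the nodes of $B_i$.

Because of the masks inside $B_i$, these values are, in each test, uniform subject to their sum. That sum is $\Xi=\sum_{p\in B_i}\xi_p$ plus known masks. Hence the view can be simulated from the sums $\Xi$.

Some node of $B_i$ objects to $(s,Z)$ exactly when some $j\in Z$ with $B_j\cap B_i\neq\emptyset$ rejects $s$. In that case $\Xi$ is uniform, independently of the other tests. Otherwise $\Xi=0$. So the token of $i$ affects the law of $\Xi$ only if $i\in Z$ and all neighbors of $i$ in $Z$ accept $s$. As $Z$ is admissible, $(**)$ shows that this happens for at most one state $s^*$, which is determined by the other tokens.

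If there is no such state, the view does not depend on $u_i$. Otherwise, it can be simulated from the single bit that says whether $i$ accepts $s^*$. This bit equals one with probability
\[
\tfrac45\,\ind\{u_i\in\cU_i^{s^*}\}+\zeta,
\]
where $\zeta\in[\frac1{50},\frac3{50}]$ does not depend on $u_i$. The probabilities of its two values change with $u_i$ by factors of at most $41$ and $8$. Both are less than $e^4$.
\end{proof}

\begin{proof}[Proof of accuracy]
Let all records be consistent with $s$, and let $Z$ be the set of users in $C$ who accept $s$. Each user of $C$ lies in $Z$ independently, with probability at least $4/5$. By Hoeffding's inequality, $Z$ fails to be admissible with probability at most $Ne^{-8k/225}\le Ne^{-k/32}\le1/20$.

Suppose that $Z$ is admissible. Then nobody objects to $(s,Z)$, so this test sums to zero. By $(**)$, every test of another state meets an objection, and so sums to zero with probability $1/|\mathbb G|$. There are at most $2^N|\cS|$ tests. The total failure probability is therefore at most $1/10$.
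\end{proof}

\subsection{Proof of Theorem~\ref{thm:curve}}\label{app:curve}
\begin{proof}
For the second part, call a record consistent with $s$ if it lies on the graph of $s$. Two polynomials agree at fewer than $\ell$ points and the regions are disjoint. So a pair has fewer than $\ell\le k/12$ ambiguous users. Also $32\ln(20Nq^{2\ell})\le96\,\ell\ln q\le k$ and $21|\cU_i|\le q^3$. Theorem~\ref{thm:protocol} applies.

For the first part, let $Q_i$ be uniform, $w=\lfloor q/N\rfloor$, and $t=16(k+1)\le16N$. Given at most $8k$ records, $s$ is uniform on at least $q^{\ell-8k}$ polynomials. Thus $g_{8k}\le q^{-16k-24}$.

Condition on these records and on the observer's probe $h$ for another user $i$. Since $8k+t\le\ell$, the values $s(z)$ for $z\in\Omega_i$ are uniform and $t$-wise independent. So
\[
X=\sum_{z\in\Omega_i}h(z,s(z))-w=w\,(\expe_{P_i^s}h-1)
\]
has mean zero, and its $t$-th moment is the same as for independent terms. The terms lie in $[0,e^\epsilon]$. Integrating Hoeffding's tail bound gives
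\[
\expe X^t\le2\,(t/2)!\,(we^{2\epsilon}/2)^{t/2}\le(twe^{2\epsilon})^{t/2}.
\]
We have $w\ge q/(2N)\ge128e^{3\epsilon}N^4$. By Markov's inequality,
\[
p_{8k}\big(\tfrac1{2N}\big)\le\Big(\frac{4N^2te^{2\epsilon}}{w}\Big)^{t/2}\le(2e^\epsilon N)^{-8k-8}.
\]
Hence \eqref{eq:core} is at most $e^2(2^{-8}+2^{-7})<0.1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:selection}}\label{app:selection}
For the two converses, assume that $\epsilon<\infty$. Let $s$ be uniform in $\{1,\dots,D\}$. Under $R^s$, let the coordinates of a record be independent, with mean $1/2$ in coordinate $s$ and mean $0$ elsewhere. On such records, a solution to Problem~\ref{pr:selection} returns $s$ with probability at least $2/3$.

\begin{proof}[Proof of \eqref{eq:seldeg}]
Take $P_i^s=R^s$ and $Q_i$ uniform, so that $\beta=3/2$ and $g_0=1/D$. For a probe $h$, let $\mu_1,\dots,\mu_D$ be the coordinate means of the distribution $hQ_i$. Then $\expe_{R^s}h-1=\mu_s/2$. Relative entropy with respect to a product measure is superadditive, so Pinsker's inequality gives
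\[
\tfrac12\sum_s\mu_s^2\le\mathrm{KL}(hQ_i\,\|\,Q_i)\le\epsilon .
\]
Thus $p_0(\tau)\le\epsilon/(2D\tau^2)$. With $\tau=\beta^{-\Delta}/(3N)$, bound \eqref{eq:degree} yields
\[
D\le3\beta^\Delta\big(1+\tfrac92\,\epsilon N^3\beta^{2\Delta}\big),
\]
which implies \eqref{eq:seldeg}.
\end{proof}

\begin{proof}[Proof of \eqref{eq:sel}]
The upper bound follows from \eqref{eq:params} and \eqref{eq:seldeg}, because $\kappa_2\ge1$. For the lower bound we use the better of two protocols. All constants depend only on $\epsilon(\infty)$.

In the first, the users are split into $D$ groups. Each group reports one coordinate by randomized response at level $\epsilon(\infty)$. By Hoeffding's inequality, $O(D\ln(2D))$ users suffice. So $\ln D^*\ge\frac12\ln N-O(1)$.

For the second, we may assume that $\kappa_1>2\ln(1+\epsilon(\infty))$. Let $r'$ be the least element of $\mathcal R$ with $\ln(1+\epsilon(r'))<\kappa_1/2$. Then $m(r')>\kappa_1/2$. Let $p$ be a node that attains $m(r')$. Every user $i\ne p$ in $B_p(r')$ has $\epsilon(d_{ip})\ge e^{\kappa_1/2}-1$.

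Let $D\le e^{\kappa_1/2}-1$. Each user in this ball applies randomized response at level $1$ to every coordinate and sends the result to $p$. This message is $D$-differentially private, which suffices for coalitions that contain $p$. Node $p$ applies the exponential mechanism \cite{mt} to the coordinate sums at level $\epsilon(\infty)$ and sends the outcome to the analyst. This suffices for all other coalitions.

Randomized response multiplies every mean by $\tanh(1/2)$. With probability $0.9$, the selected sum is within $O(\ln(2D))$ of the largest. By Hoeffding's inequality, $O(\ln(2D))$ users in the ball suffice. So $\ln D^*\ge\Omega(\kappa_1)-O(1)$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:selchi}]
We plant decoy coordinates that no private protocol can notice. Partition $\cN$ into independent sets $I_1,\dots,I_\chi$. Put $\tau=1/(16N)$ and $\gamma=4\tau^3e^{-\epsilon}$. Let $Y$ be a random $\chi\times D$ matrix whose column $s$ has all entries $1/2$. Its other entries are independent. Each equals $1/2$ or $-1/2$ with probability $\gamma/2$ apiece, and $0$ otherwise. Let $R_c$ be the product distribution whose means are given by row $c$.

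For $c=1,\dots,\chi$ in turn, change the records of $I_c$ from $R^s$ to $R_c$. Given $s$ and $Y$, apply Lemma~\ref{lem:cut} to each $i\in I_c$, with $Q_i=R^s$ and $P_i=R_c$. Let $E$ be the event that the answer is not $s$, or that $|L^i-1|>\tau$ for some $i\in I_c$. Since $I_c$ is independent, $(*)$ gives $E\in\cF^i$ for every $i\in I_c$. On the complement of $E$, $|L^i-1|\le\tau$. So each change of one record moves the probability of $E$ by at most $\tau$.

Before $I_c$ is changed, the probe $h=h^i_T$ is independent of row $c$, given $s$. Average $h$ over coordinate $s$ under $R^s$, and let $\hat h$ denote the Fourier coefficients of the result in the other coordinates. Then
\[
L^i-1=\sum_{K\neq\emptyset}\hat h(K)\prod_{j\in K}Y_{cj}.
\]
The products are orthogonal, with second moments at most $\gamma/4$. Also $\sum_K\hat h(K)^2\le\expe_{R^s}h^2\le e^\epsilon$. By Chebyshev's inequality, $|L^i-1|>\tau$ has probability at most $\gamma e^\epsilon/(4\tau^2)=\tau$.

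Changing $I_c$ therefore raises the failure probability by at most $2\tau|I_c|$. After all changes, the answer is $s$ with probability at least $2/3-1/8>1/2$.

The records now depend on $s$ only through $Y$. Given $Y$, the index $s$ is uniform among the columns whose entries all equal $1/2$. Their number is $1+\mathrm{Bin}(D-1,\eta)$, where $\eta=(\gamma/2)^\chi$. The expected reciprocal of this number is at most $1/(D\eta)$. Hence $D\le2/\eta$, which is \eqref{eq:selchi}.
\end{proof}

\end{document}
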